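# Gradient Recipes beyond Parameter Shifts: Eight Unitaries, or 2√d Commuting Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a parametrised quantum circuit requires the derivatives of its gates. A *gradient recipe* obtains such a derivative exactly, as a linear combination of circuits in which the gate is replaced by other unitaries. For a general gate whose generator has $d$ distinct eigenvalues, the known ancilla-free recipes use a number of circuits that is at least linear in $d$. We study how many are necessary.

First, we consider recipes whose unitaries come in inverse pairs. Eight terms suffice for every gate, and we prove that eight is optimal in this class. For every layer of phase gadgets with integer weights, the eight unitaries can be taken to be exact ancilla-free circuits, of size polynomial in the number of qubits and the total weight.

Secondly, we consider recipes whose unitaries commute, which include all parameter shift rules. We construct such a recipe with $2\sqrt d+O(\log d)$ terms for every gate. We prove that almost every spectrum needs more than $2\sqrt d-3$ terms, and that every spectrum needs at least $1+\log_2 d$.

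Without either restriction, we show that the worst-case number of terms lies between six and eight.

# 1 Introduction

Variational quantum algorithms leave the optimisation of a circuit to a classical computer, but the gradients must be measured on the quantum device. Each derivative therefore costs several circuits, which have to be compiled and run separately.

The usual tool is a *parameter shift rule*, which evaluates a gate $e^{i\theta H}$ at several other angles. Two evaluations suffice if $H$ has two eigenvalues [1, 2], and four suffice for the spectrum $-\lambda,0,\lambda$ [3]. The general rules [4, 5] need a number of evaluations proportional to the number of eigenvalue gaps, which can be quadratic in the number $d$ of distinct eigenvalues. Their shot cost is optimised in [6, 7].

Crooks [8] and Izmaylov, Lang and Yen [9] instead split the gate or its generator into simpler pieces. This gives $O(d)$ terms in general and $O(\log d)$ for favourable spectra. The latter authors also propose searching numerically for non-commuting decompositions.

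Our starting point is Koch's thesis [10], which phrases the problem in the ZXW-calculus: decompose the derivative of a doubled gate into doubled unitaries. Koch proves that the four-term shift rule is optimal and derives a $2n$-term rule for gates with $n$ parametrised spiders. He asks whether the count given by the product rule can be beaten, and whether the no-go theorem extends to arbitrary gates. He also looks for recipes beyond parameter shifts, but the short decompositions he finds are not unitary, and need ancillae and post-selection. This paper addresses these three questions.

## 1.1 Main Contributions

For recipes whose unitaries commute, we obtain the following results.

- Every gate has such a recipe with at most $2\sqrt d+\log_2d+10$ terms (Theorem 4.5).
- Almost every spectrum needs more than $2\sqrt d-3$ terms (Theorem 5.4). Hence the worst-case and generic counts are both $2\sqrt d+O(\log d)$.
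- Every spectrum needs at least $1+\log_2d$ terms (Theorem 5.3). In particular, this is a no-go theorem for the shift rules of arbitrary gates.

For recipes whose unitaries need not commute, we show the following.

- Every gate on qubits has an eight-term recipe whose coefficient norm is at most twice the optimum (Theorem 3.3).
- For layers of phase gadgets with polynomially bounded integer weights, eight terms can be achieved by ancilla-free circuits of polynomial size (Theorem 3.4). This covers the MaxCut layer of QAOA on any graph.
- An explicit gate needs eight terms if the unitaries come in inverse pairs, and at least six in any case (Theorem 5.7).

The bare existence of eight-term recipes follows by combining the approach of [9] with Nakamura's theorem that every Hermitian matrix is a real combination of four projections [11]. We have not seen this consequence stated, but our contributions there are the cost bound, the efficient circuits and the lower bounds.

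## 1.2 Structure of this Paper

Section 2 fixes the definitions. Sections 3 and 4 construct the recipes, and Section 5 proves the lower bounds. Section 6 discusses the results and their limits. One eigenvalue estimate is deferred to the appendix.

# 2 Background

## 2.1 Gradient Recipes

Let $H$ be a Hermitian $D\times D$ matrix with $d\ge2$ distinct eigenvalues, and let $w=\lambda_{\max}-\lambda_{\min}$ be its spectral width. We write $\operatorname{doubled}(V)$ for the map $\rho\mapsto V\rho V^\dagger$.

**Definition 2.1.** An *$m$-term recipe* for $H$ consists of non-zero reals $\xi_j$ and $D\times D$ unitaries $V_j$ such that
$$\sum_{j=1}^m\xi_jV_j\rho V_j^\dagger=i[H,\rho]\qquad\text{for all matrices }\rho.\tag{2.1}$$
Its *cost* is $\sum_j|\xi_j|$. It is *commuting* if the $V_j$ commute pairwise. It is *symmetric* if its terms form pairs $(\xi,V)$, $(-\xi,V^\dagger)$.

For $U(\theta)=e^{i\theta H}$, equation (2.1) says that
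$$\frac{\partial}{\partial\theta}\operatorname{doubled}(U(\theta))=\sum_j\xi_j\operatorname{doubled}(V_jU(\theta)).$$
By linearity, this gives the derivative of every expectation value of every circuit containing the gate. Conversely, every decomposition of the derivative into doubled unitaries has this form. Any other differentiable family $U(\theta)$ is covered at each $\theta$ by taking $H=-iU'(\theta)U(\theta)^\dagger$.

Shift rules are the commuting recipes with $V_j=e^{i\alpha_jH}$. The decompositions of [8, 9] give symmetric recipes. The standard bound on the number of shots is proportional to the square of the cost [4, 7].

Recipes can be rescaled and added, and they are unaffected by adding a scalar to $H$. A *reflection* is a Hermitian unitary. The following facts are known; compare [2, 6, 9].

**Fact 2.2.**

1. A reflection has a symmetric two-term recipe of cost $2$.
2. If the spectrum of $H$ lies in an arithmetic progression of length $L$, then $H$ has a recipe with at most $2\lceil\log_2L\rceil$ terms, all of them functions of $H$.
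3. Every recipe has cost at least $w$.

*Proof.* For a reflection $R$, the unitary $V=(I+iR)/\sqrt2$ satisfies $V\rho V^\dagger-V^\dagger\rho V=i[R,\rho]$. For (2), expand the position in the progression in binary, with one reflection for each digit. For (3), take operator norms in (2.1) with $\rho=|\psi_{\max}\rangle\langle\psi_{\min}|$, formed from extreme eigenvectors. ∎

## 2.2 Quantum Signal Processing

Let $X,Y,Z$ be the Pauli matrices.

**Theorem 2.3** (Gilyén et al. [12]). *Let $f$ be a real odd trigonometric polynomial of degree at most $L$ with $|f|\le1$. There are angles $\varphi_0,\dots,\varphi_{2L}$ and real functions $g_1,g_2$ such that, for all real $t$,*
$$e^{i\varphi_0Z}\prod_{j=1}^{2L}\left(e^{itX/2}e^{i\varphi_jZ}\right)=\frac{I+i\big(f(t)X+g_1(t)Y+g_2(t)Z\big)}{\sqrt2}.$$

This is the case of [12, Theorems 3 and 5] in which the prescribed real parts are $\tilde P=1/\sqrt2$ and the polynomial $\tilde Q$ with $\tilde Q(\cos\frac t2)\sin\frac t2=f(t)/\sqrt2$.

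# 3 Eight-Term Recipes

We first treat generators that anticommute with a reflection. We then write every generator as a sum of two of these and a scalar.

## 3.1 Special Case for Symmetric Spectra

**Lemma 3.1.** *If a Hermitian $A\ne0$ anticommutes with a reflection $\Gamma$, then it has a symmetric four-term recipe of cost $2\|A\|$.*

*Proof.* Put $a=\|A\|$. Since $\Gamma$ commutes with $A^2$ and anticommutes with $A$, the matrices
$$R_\pm=A/a\pm\Gamma\sqrt{I-A^2/a^2}$$
are reflections. Apply Fact 2.2 to $A=\frac a2(R_++R_-)$. ∎

This decomposition is classical (see [13, Section 3]), and its cost is optimal by Fact 2.2(3). For integer spectra, suitable unitaries can be built from the gate itself.

**Lemma 3.2.** *Suppose in addition that the eigenvalues of $A$ lie in $\{-n,\dots,n\}$. Then $A$ has a symmetric four-term recipe of cost $2n$ in which each unitary is a product of $4n$ gates $e^{\pm i\pi A/(2n+1)}$ and $4n+1$ gates of the form $e^{i\varphi\Gamma}$.*

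*Proof.* Let $\tau=2\pi/(2n+1)$ and consider the Fejér kernel
$$F(t)=\left(\frac{\sin((2n+1)t/2)}{(2n+1)\sin(t/2)}\right)^2.$$
It is non-negative, has degree $2n$, and satisfies $\sum_{|a|\le n}F(t-\tau a)=1$. Therefore
$$f(t)=\sum_{|a|\le n}\frac an\,F(t-\tau a)$$
is odd and bounded by $1$. It satisfies $f(\tau a)=a/n$ for integers $|a|\le n$.

Take the product in Theorem 2.3 for this $f$, and substitute $\Gamma$ for $Z$ and $\tau A$ for $tX$. Call the result $V$. Define $V'$ in the same way with all $\varphi_j$ negated. In Theorem 2.3 this negation amounts to conjugation by $X$, so it negates $g_1$ and $g_2$.

The space splits into planes on which $\Gamma=Z$ and $A=aX$, and lines on which $A=0$ and $\Gamma=\pm1$. On a line, the products act as diagonal entries of the case $t=0$. Hence
$$V=\frac{I+iR}{\sqrt2},\qquad V'=\frac{I+iR'}{\sqrt2},\qquad R+R'=\frac2nA,$$
with $R,R'$ Hermitian. Unitarity forces $R$ and $R'$ to be reflections. So $V,V^\dagger,V',V'^\dagger$ with coefficients $\pm n/2$ form the recipe. ∎

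For example, $n$ parallel rotations with a shared parameter have generator $Z_1+\dots+Z_n$, which anticommutes with $X^{\otimes n}$. Four circuits of polynomial size thus replace the $2n$ circuits of the shift rule, at optimal cost.

## 3.2 General Construction

**Theorem 3.3.** *Every $H$ has a symmetric recipe with at most eight terms. If $D$ is even, then for each integer $K\ge0$ it has a symmetric recipe with at most $8+2K$ terms and cost at most $(1+2^{-K})w$.*

*Proof.* Assume $\operatorname{tr}H=0$. List the eigenvalues as $h(0),\dots,h(D-1)$, and put $s(x)=\sum_{y\le x}h(y)$, so that $s(-1)=s(D-1)=0$. Then $H=A+B$ for the diagonal matrices
$$A(x)=\begin{cases}s(x)&x\text{ even}\\-s(x-1)&x\text{ odd,}\end{cases}\qquad
B(x)=\begin{cases}-s(x-1)&x\text{ even}\\s(x)&x\text{ odd.}\end{cases}\tag{3.1}$$
The matrix $A$ anticommutes with the permutation $(0\;1)(2\;3)\cdots$, and $B$ anticommutes with $(1\;2)(3\;4)\cdots$. For even $D$ we include $(D-1\;\;0)$ in the second permutation. For odd $D$, each permutation has one fixed point, where the corresponding matrix vanishes. Lemma 3.1 now gives eight terms.

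To control the cost, order the eigenvalues greedily. Append a negative one when the current sum is positive, and a non-negative one otherwise. Then every $s(x)$ lies in $[\lambda_{\min},\lambda_{\max}]$. For even $D$ we may subtract a common constant from all $s(x)$, including $s(-1)$, so that $|s(x)|\le w/2$. The cost is then at most $2\|A\|+2\|B\|\le2w$, which proves the case $K=0$.

For $K>0$, shift the spectrum into $[-w/2,w/2]$ and subtract $\frac w4\operatorname{sgn}(H)$, with $\operatorname{sgn}0=1$. This uses two terms of total cost $w/2$ and leaves a matrix of width at most $w/2$. The claim follows by induction. ∎

## 3.3 Layers of Phase Gadgets

The last proof uses a list of all eigenvalues. For phase gadgets we can replace this list by a binary counter, provided we first change basis to keep the partial sums small. For $S\in\mathbb F_2^N$, let $Z_S|x\rangle=(-1)^{S\cdot x}|x\rangle$.

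**Theorem 3.4.** *Let $H=\sum_{S\ne0}c_SZ_S$ act on $N$ qubits, with integer coefficients and $W=\sum_S|c_S|$. Then $H$ has a symmetric recipe with at most eight terms and cost at most $4W(1+\log_2W)$. Each of its unitaries is an exact ancilla-free circuit of $\operatorname{poly}(N,W)$ one- and two-qubit gates.*

*Proof.* We choose vectors $e_0,e_1,\ldots\in\mathbb F_2^N$ in turn. At step $k$, consider the terms with $S\cdot e_0=\dots=S\cdot e_{k-1}=0$, and stop if there are none. By averaging, some $e_k$ has $S\cdot e_k=1$ for at least half of their total weight. This $e_k$ is independent of the earlier vectors.

Extend these vectors to a basis, and change to that basis with a CNOT circuit. Let $k(S)$ be the lowest qubit on which $Z_S$ now acts. The terms with $k(S)=k$ have total weight at most $2^{-k}W$. Since the weights are integers, $k(S)\le\log_2W$.

Identify $x$ with the integer $\sum_kx_k2^k$. For $k=k(S)$, the sign $(-1)^{S\cdot y}$ is constant on blocks of length $2^k$, and these blocks cancel in consecutive pairs. Hence
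$$\sum_{y\le x}(-1)^{S\cdot y}=(-1)^{S\cdot x}\Big(1+\sum_{l<k}2^lx_l-2^kx_k\Big),$$
which has modulus at most $2^k$. So the partial sums $s(x)$ of the diagonal $h$ of $H$ are integers bounded by $n=W(1+\lfloor\log_2W\rfloor)$. The formula also writes $s$ as a real combination of $O(WN)$ strings $Z_T$.

Define $A$ and $B$ by (3.1). They have integer entries bounded by $n$. Since $A(x)=(-1)^{x_0}s(x)+x_0h(x)$ and $B=H-A$, their exponentials are products of $O(WN)$ phase gadgets.

The two anticommuting reflections are $X_0$ and $CX_0C^\dagger$, where $C|x\rangle=|x+1\bmod2^N\rangle$. The quantum Fourier transform gives an exact ancilla-free circuit for $C$ with $O(N^2)$ gates [14]. Rotations about both reflections therefore have polynomial size. Apply Lemma 3.2 to $A$ and to $B$. ∎

# 4 Commuting Recipes

Koch [10] represents a gate with one parametrised spider for each non-zero eigenvalue. Shifting these spiders one at a time gives $O(d)$ terms. We now show that about $2\sqrt d$ terms suffice if all spiders are shifted together, each by its own angle.

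Let $\Pi_1,\dots,\Pi_d$ be the spectral projections of $H$. For real weights $\omega_j\ne0$, write $\langle u,v\rangle=\sum_j\omega_ju_j\overline{v_j}$. Suppose that vectors $v_1,\dots,v_d\in\mathbb C^m$ and reals $\lambda_1,\dots,\lambda_d$ satisfy
$$\langle v_k,v_l\rangle=i(\lambda_k-\lambda_l),\qquad|v_{kj}|=r_j>0\quad\text{for all }k,l,j.\tag{4.1}$$
Then $V_j=\sum_k(v_{kj}/r_j)\Pi_k$ and $\xi_j=\omega_jr_j^2$ form a commuting recipe for $\sum_k\lambda_k\Pi_k$. This is seen by evaluating (2.1) on $\Pi_k\rho\Pi_l$.

We will construct a solution of (4.1) with $m=2n$ and $2^n$ vectors, and then deform it so that $(n-1)^2$ of its eigenvalues move independently.

## 4.1 A Recipe from Polynomials

Fix $n\ge3$ and put $x_a=4na$ for $a=1,\dots,n$. Define
$$P(t)=\prod_a\big((t-x_a)^2+1\big),\qquad g(t)=\sum_a\frac1{(t-x_a)^2+1},\qquad\Omega=P\cdot(1-4g).$$
We have $g\ge1$ at each $x_a$, and $g<1/4$ at each $x_a\pm2n$. So the monic polynomial $\Omega$ of degree $2n$ has distinct real roots $t_1,\dots,t_{2n}$, and
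$$g(t_j)=1/4.\tag{4.2}$$
Take the weights $\omega_j=1/\Omega'(t_j)$. By Lagrange interpolation,
$$\sum_j\omega_jF(t_j)=\text{the coefficient of }t^{2n-1}\text{ in }F\qquad(\deg F<2n).\tag{4.3}$$

Write $Ep=(p(t_j))_j$, and let $\bar p$ be the polynomial with conjugated coefficients. For monic $p$ of degree $n$, define $h(p)\in\mathbb C$ by writing its coefficient of $t^{n-1}$ as $-\sum_ax_a+ih(p)$.

**Lemma 4.1.** *Monic polynomials $p,q$ of degree $n$ satisfy $\langle Ep,Eq\rangle=i\big(h(p)-\overline{h(q)}\big)$.*

*Proof.* The coefficient of $t^{2n-1}$ in $\Omega$ is $-2\sum_ax_a$. Apply (4.3) to $p\bar q-\Omega$. ∎

For $s\in\{\pm1\}^n$, let
$$p_s(t)=\prod_a(t-x_a+is_a).$$
All of these satisfy $|p_s|^2=P$ on the real line. This is the familiar zero-flipping ambiguity of phase retrieval. Hence the vectors $Ep_s$ solve (4.1), with eigenvalues $h(p_s)=\sum_as_a$.

## 4.2 Deforming the Recipe

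For a Hermitian $2n\times2n$ matrix $G$, put $K=i\operatorname{diag}(\omega)^{-1}G$. Then $e^K$ preserves $\langle\cdot,\cdot\rangle$.

**Lemma 4.2.** *For $G$ near $0$ there are monic polynomials $p_s^G$ of degree $n$, smooth in $G$ and with $p_s^0=p_s$, such that*
$$v_s(G)=e^KEp_s^G,\qquad\lambda_s(G)=h(p_s^G)$$
*solve (4.1) with $r_j^2=P(t_j)$. In particular, $\lambda_s(G)$ is real.*

*Proof.* The conditions $|(e^KEp)_j|^2=P(t_j)$ are $2n$ real equations in the $2n$ real coordinates of $p$.

Suppose that $\dot p$, of degree less than $n$, lies in the kernel of their linearisation at $G=0$, $p=p_s$. Then $\dot p\,\bar p_s+\bar{\dot p}\,p_s$ has degree less than $2n$ and vanishes at every $t_j$, so it is zero. Since $p_s$ and $\bar p_s$ are coprime, $p_s$ divides $\dot p$, and so $\dot p=0$. The implicit function theorem now gives $p_s^G$.

We have $\langle v_s(G),v_s(G)\rangle=\sum_j\omega_jP(t_j)=\langle Ep_s,Ep_s\rangle=0$. By Lemma 4.1, $\lambda_s(G)$ is therefore real, and (4.1) follows. ∎

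To compute how the eigenvalues move, define
$$q_s(t)=\frac{\partial}{\partial y}\prod_a(t-x_a+is_ay)\Big|_{y=1},$$
$$\Phi_s(\alpha,\beta)=2q_s(\alpha)\bar p_s(\beta)+2p_s(\alpha)\bar q_s(\beta)-p_s(\alpha)\bar p_s(\beta).$$

**Lemma 4.3.** *The derivative of $\lambda_s$ at $0$ in the direction $G$ is $\sum_{j,k}G_{kj}\Phi_s(t_j,t_k)$.*

*Proof.* Let dots denote this derivative, and put $v=Ep_s$ and $u=E(q_s-p_s/4)$.

On the real line, $\operatorname{Re}(q_s/p_s)=g$. By (4.2), each ratio $u_j/v_j$ is purely imaginary. Each ratio $\dot v_j/v_j$ is also purely imaginary, because the moduli stay fixed. Hence $\langle\dot v,u\rangle$ is real.

On the other hand, $\dot v=Kv+E\dot p$, and the coefficient of $t^{n-1}$ in $\dot p$ is $i\dot\lambda_s$. Since $\deg q_s<n$, equation (4.3) gives
$$\langle\dot v,u\rangle=i\,u^\dagger Gv-\tfrac i4\dot\lambda_s.$$
Taking imaginary parts yields $\dot\lambda_s=2(u^\dagger Gv+v^\dagger Gu)$, which is the stated sum. ∎

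**Lemma 4.4.** *The polynomials $\Phi_s$ span a complex space of dimension at least $(n-1)^2$.*

*Proof.* Put $z=\alpha\beta$, $\sigma=\alpha+\beta$, $\delta=i(\beta-\alpha)$ and $L_a=z-x_a\sigma+x_a^2+1$. Then
$$\Phi_s=\Big(2\frac\partial{\partial y}-1\Big)\prod_a\big(L_a+y^2-1+s_ay\delta\big)\Big|_{y=1}.$$
Expand the right-hand side in the characters $\prod_{a\in T}s_a$. By Fourier inversion on $\{\pm1\}^n$, every coefficient lies in the span of the $\Phi_s$. For $|T|=k$ the coefficient is
$$\delta^k\Big(2k-1+4\frac\partial{\partial z}\Big)\prod_{a\notin T}L_a.$$

Let $\mathcal P_j$ be the space of polynomials in $z,\sigma$ of total degree at most $j$. By the Vandermonde determinant, any three of the $L_a$ span $\mathcal P_1$. It follows by induction that the products of $j$ distinct $L_a$ span $\mathcal P_j$ whenever $j\le n-2$, since a product of $j-1$ of them omits at least three. The operator $2k-1+4\,\partial/\partial z$ is invertible on $\mathcal P_j$, being a non-zero scalar plus a nilpotent.

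Taking $k=2$ and $k=3$, the span contains $\delta^2\mathcal P_{n-2}$ and $\delta^3\mathcal P_{n-3}$. The first space is symmetric in $\alpha,\beta$ and the second is antisymmetric. Their sum is thus direct, of dimension $\binom n2+\binom{n-1}2=(n-1)^2$. ∎

## 4.3 Reaching Every Spectrum

**Theorem 4.5.** *Every $H$ with $d$ distinct eigenvalues has a commuting recipe with at most $2\sqrt d+\log_2d+10$ terms, all of them functions of $H$.*

*Proof.* Take $n=\lceil\sqrt d\,\rceil+1$. By Lemma 4.4 there are sign vectors $s^1,\dots,s^d$ whose polynomials $\Phi_s$ are linearly independent. These polynomials have degree at most $n$ in each variable, so the Hermitian matrices $(\Phi_s(t_j,t_k))_{j,k}$ are independent as well.

By Lemma 4.3, the map $G\mapsto(\lambda_{s^1}(G),\dots,\lambda_{s^d}(G))$ has a surjective derivative at $0$. Its image therefore contains a neighbourhood of its value at $0$. Put
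$$H_0=\sum_k\lambda_{s^k}(0)\,\Pi_k.$$
For small $\varepsilon>0$, Lemma 4.2 gives a $2n$-term recipe for $H_0+\varepsilon H$.

The spectrum of $H_0$ lies in $\{-n,-n+2,\dots,n\}$. By Fact 2.2, $H_0$ has a recipe with at most $2\lceil\log_2(n+1)\rceil$ terms. Subtract this recipe from the previous one and divide by $\varepsilon$. All unitaries are functions of $H$, and their number is at most
$$2(\sqrt d+2)+2\log_2(4\sqrt d)+2=2\sqrt d+\log_2d+10.\qquad∎$$

# 5 No-Go Theorems

The lower bounds rest on two properties of all recipes. Their unitaries span a small space, and the trace of $H$ on their invariant subspaces can take only a bounded number of values in each dimension.

## 5.1 Properties of Recipes

Fix an $m$-term recipe for $H$. Let $\mathcal S$ be the complex span of the $V_j$, and let $r=\dim\mathcal S$.

**Lemma 5.1.** *We have $I,H\in\mathcal S$ and $r\le m/2+1$.*

*Proof.* Comparing entries in (2.1), with $\rho$ a matrix unit, shows that
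$$\sum_j\xi_jf(V_j)\overline{g(V_j)}=i\big(f(H)\overline{g(I)}-f(I)\overline{g(H)}\big)\tag{5.1}$$
for all linear functionals $f,g$ on matrices. If $f$ vanishes on $\mathcal S$, then varying $g$ gives $f(I)=f(H)=0$. So $I,H\in\mathcal S$.

The vectors $(f(V_j))_j$ with $f(I)=0$ form a subspace of $\mathbb C^m$ of dimension $r-1$. By (5.1), the non-degenerate Hermitian form with weights $\xi_j$ vanishes on it. Hence $r-1\le m/2$. ∎

Choose a basis $I,H,N_1,\dots,N_{r-2}$ of $\mathcal S$, and write $V_j=\ell_j(I,H,N_1,\dots,N_{r-2})$ with linear forms $\ell_j$. Let $\bar\ell_j$ have the conjugate coefficients. Then (5.1) becomes
$$\sum_j\xi_j\,\ell_j(x)\,\bar\ell_j(y)=i(x_1y_0-x_0y_1).\tag{5.2}$$
This identity is bilinear, so it also holds when the coordinates of $x$ and $y$ are matrices. The next proof uses the pole-counting argument behind Liouville's theory of elementary integrals.

**Lemma 5.2.** *Over all $k$-dimensional subspaces invariant under every $V_j$, the trace of the restriction of $H$ takes at most $2^{(2r-3)k^2}$ values.*

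*Proof.* Let $\mathcal X$ be the complex algebraic set of tuples $(h,\mathbf n,\mathbf n')$ of $k\times k$ matrices, with $\mathbf n$ and $\mathbf n'$ of length $r-2$, that satisfy
$$\ell_j(I,h,\mathbf n)\,\bar\ell_j(I,h,\mathbf n')=I\qquad(1\le j\le m).$$
A subspace invariant under the $V_j$ is also invariant under their adjoints. Restricting $H$, the $N_a$ and the $N_a^\dagger$ to it gives a point of $\mathcal X$.

The set $\mathcal X$ is defined by equations of degree at most two in $(2r-3)k^2$ variables. By Bézout's inequality [15], it has at most $2^{(2r-3)k^2}$ irreducible components. We show that $\operatorname{tr}h$ is constant on each component. Any two points of a component lie on an irreducible curve inside it, so it suffices to consider such a curve.

Pass to the compact Riemann surface of the curve, on which all matrix entries are meromorphic. Put $u_j=\ell_j(I,h,\mathbf n)$. Substituting $x=(0,dh,d\mathbf n)$ and $y=(I,h,\mathbf n')$ in (5.2) gives $\sum_j\xi_j\,du_j\,u_j^{-1}=i\,dh$. Taking traces,
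$$\sum_j\xi_j\frac{d\det u_j}{\det u_j}=i\,d\operatorname{tr}h.$$
The left-hand side has at most simple poles. A pole of $\operatorname{tr}h$ would give the right-hand side a pole of order at least two. So $\operatorname{tr}h$ is holomorphic, and hence constant. ∎

## 5.2 Commuting Recipes

**Theorem 5.3.** *A commuting $m$-term recipe satisfies $d\le2^{2\lfloor m/2\rfloor-1}$. In particular, $m\ge1+\log_2d$.*

*Proof.* The $V_j$ have a joint eigenbasis, which also diagonalises $H\in\mathcal S$. Apply Lemma 5.2 with $k=1$, and then Lemma 5.1. ∎

By Fact 2.2, this is tight up to a factor of two for equally spaced spectra. A recipe with at most three terms has $\mathcal S=\operatorname{span}(I,H)$ and so is commuting. Thus the theorem contains Koch's no-go theorem, for arbitrary unitaries and every spectrum with $d\ge3$.

**Theorem 5.4.** *For all $(\lambda_1,\dots,\lambda_d)\in\mathbb R^d$ outside a set of measure zero, every commuting recipe for a generator with these eigenvalues has more than $2\sqrt d-3$ terms.*

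*Proof.* Take an $m$-term commuting recipe. For each $\lambda_k$ choose a joint eigenvector, and let $v_k\in\mathbb C^m$ list the eigenvalues of the $V_j$ on it. After changing the phases of the $V_j$, we have $v_1=(1,\dots,1)$. These vectors satisfy (4.1) with $\omega=\xi$ and $r_j=1$.

The tuples $(\xi,v,\lambda)$ with these properties and distinct $\lambda_k$ form a semialgebraic set. We bound the dimension of its projection to $\lambda$, using standard facts about semialgebraic dimension [16].

*Fixing parameters.* Let $S$ be the span of the $v_k$, and put $q=\dim S-2$. The Gram matrix of the $v_k$ has rank two, and so does that of $v_1,v_2$. Hence
$$S=\operatorname{span}(v_1,v_2)\oplus S_0,\qquad S_0=S\cap S^\perp.$$
Splitting into finitely many cases, we may fix $q$ and assume that $v_1,\dots,v_{q+2}$ is a basis of $S$.

Now fix $\xi$, $v_2$, $\lambda_1$ and $\lambda_3,\dots,\lambda_{q+2}$. Since $\sum_j\xi_j=0$, these are at most $2m+q$ real parameters. They also determine $\lambda_2$. Call the remaining fibre $\mathcal Z$.

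*On $\mathcal Z$, the space $S$ leaves finitely many choices for $\lambda$.* The products of $v_k$ with $v_1$ and $v_2$ show that
$$v_k\in(1-b_k)v_1+b_kv_2+S_0,\qquad b_k=\frac{\lambda_k-\lambda_1}{\lambda_2-\lambda_1}.$$
So (4.1) also holds between vectors that come from different points of $\mathcal Z$ with the same $S$. By Theorem 5.3, at most $2^{m-1}$ eigenvalues occur among all these points.

*Counting the spaces $S$.* Consider a tangent vector to a smooth stratum of $\mathcal Z$, and let $3\le k,l\le q+2$. Then $\dot v_k$ is orthogonal to $v_1$ and $v_2$, and the matrix $(\langle\dot v_k,v_l\rangle)$ is anti-Hermitian. Hence $q^2$ real linear conditions ensure that every $\dot v_k$ lies in $S^\perp$.

The vector $\dot v_k$ also lies in $T_k=\{(i\theta_jv_{kj})_j:\theta\in\mathbb R^m\}$, on which the form is real. The imaginary part of the form is symplectic on $S^\perp/S_0$, a space of complex dimension $m-2q-2$. The image of $T_k\cap S^\perp$ in this space is isotropic, so its real dimension is at most $m-2q-2$.

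A further $q(m-2q-2)$ conditions therefore put every $\dot v_k$ in $S_0$, and then $\dot S=0$. So the spaces $S$ arising from $\mathcal Z$ form a family of dimension at most $q(m-q-2)$.

Altogether, the attainable spectra have dimension at most
$$2m+q(m-q-1)\le2m+\frac{(m-1)^2}4<\frac{(m+3)^2}4.$$
This is less than $d$ whenever $m\le2\sqrt d-3$. ∎

## 5.3 Non-Commuting Recipes

Call a recipe *irreducible* if only scalars commute with all its unitaries.

**Lemma 5.5.** *Consider an irreducible recipe with $\mathcal S=\mathcal S_0\oplus\mathbb CN$, where $\mathcal S_0$ is commutative and closed under adjoints. Write each $V_j\notin\mathcal S_0$ as $c_j(N+M_j)$ with $M_j\in\mathcal S_0$. Then every difference $M_j-M_l$ is a scalar multiple of a unitary.*

*Proof.* Put $A=N+M_j$, $B=N+M_l$ and $\Delta=A-B$. Since $A$ and $B$ are multiples of unitaries, expanding shows that $A\Delta^\dagger\Delta=\Delta\Delta^\dagger A$. The matrix $\Delta\in\mathcal S_0$ is normal, so $\Delta^\dagger\Delta$ commutes with $A$. It also commutes with $\mathcal S_0$, and is therefore scalar. ∎

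Say that a Hermitian matrix is *$e$-balanced* if there is a real $\tau$ such that $\tau-x$ is an eigenvalue for all but at most $e$ of its distinct eigenvalues $x$. The next lemma is a variant of Rabanovich's obstruction to combinations of three projections [13].

**Lemma 5.6.** *For each $e$, the following holds in every sufficiently large dimension. If $H$ is positive definite with eigenvalues satisfying $\lambda_{k+1}\le\lambda_k/2$, then $H+cP$ is not $e$-balanced for any orthogonal projection $P$ and any $c\ge0$.*

*Proof.* See Appendix A. ∎

**Theorem 5.7.** *Let $H=\operatorname{diag}(2^{-1},2^{-2},\dots,2^{-D})$ with $D$ sufficiently large. Every recipe for $H$ has at least six terms. Every recipe whose span is closed under adjoints, and in particular every symmetric recipe, has at least eight.*

*Proof.* Suppose $m\le7$, so that $r\le4$. Split the space orthogonally into minimal invariant subspaces of the $V_j$. These carry disjoint parts of the spectrum, so $H$ has a different trace on each of them. By Lemma 5.2, at most $2^{5k^2}$ of them have dimension $k$. The largest dimension thus tends to infinity with $D$.

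Restrict to a largest subspace, and keep the notation. The recipe is now irreducible, and $H$ satisfies the hypothesis of Lemma 5.6 in an arbitrarily large dimension. Closure under adjoints is preserved by the restriction.

*At least six terms.* A line meets a circle in at most two points. So the only multiples of unitaries in $\mathcal S_0=\operatorname{span}(I,H)$ are scalars. This excludes $r=2$. If $r=3$, Lemma 5.5 shows that all differences $M_j-M_l$ are scalar. Then every $V_j$ lies in $\operatorname{span}(I,N+M_l)$ for one fixed $l$, a contradiction. Hence $r=4$, and $m\ge6$.

*At least eight terms.* Suppose that $\mathcal S$ is closed under adjoints. Its traceless Hermitian elements form a real space $\mathcal E$ of dimension three. The traceless parts of $V_j+V_j^\dagger$ and $i(V_j-V_j^\dagger)$ span a commutative subspace $\mathcal E_j\subseteq\mathcal E$. If $\dim\mathcal E_j=1$, then $V_j=\alpha_jI+\beta_jR_j$ for a reflection $R_j\in\mathcal S$, by the same line-and-circle argument.

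We will find a reflection $R$ and a real $\gamma$ such that $H'=H-\gamma R$ is $2^{13}$-balanced. Up to a scalar, $-\gamma R$ is a non-negative multiple of a projection, so this contradicts Lemma 5.6.

**Case 1: every $\mathcal E_j$ has dimension at most one.** Then $\mathcal S$ has a basis $I,R,R',R''$ consisting of the identity and three reflections. For a suitable $\gamma$, the matrix $H'$ is a real combination of $I,R',R''$. By Jordan's lemma (see [17]), the space splits into joint eigenlines of $R',R''$ and invariant planes on which both are traceless. The lines contribute at most four distinct eigenvalues, and $H'$ has the same trace on all the planes. So $H'$ is $4$-balanced.

**Case 2: some $\mathcal E_j$ is a plane $\mathcal F$.** There is no second commutative plane in $\mathcal E$, since its intersection with $\mathcal F$ would commute with all of $\mathcal E$. Let $\mathcal S_0$ be the complex span of $I$ and $\mathcal F$. Every $V_j\notin\mathcal S_0$ then has the form $\alpha_jI+\beta_jR_j$. Fix one such index $l$, and apply Lemma 5.5 with $N=R:=R_l$.

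Each $R_j$ is a real multiple of $R$ plus a Hermitian element of $\mathcal S_0$. So $M_j$ is a scalar plus some $A_j\in\mathcal F$, and $M_l$ is a scalar. By Lemma 5.5, each $A_j$ has at most two eigenvalues.

Let $\pi:\mathcal S\to\mathcal S_0$ be the projection along $R$, and put $H'=\pi(H)$. Applying (5.2) to the projected basis gives
$$\sum_j\xi_j\,\pi(V_j)\,\rho\,\pi(V_j)^\dagger=i[H',\rho].$$
The $A_j$ have at most $2^7$ joint eigenspaces, all invariant under $\mathcal S_0$. On each of them, $\pi(V_j)$ is a scalar if $V_j\notin\mathcal S_0$, and is the unitary $V_j$ otherwise. So the restriction of $H'$ is scalar or has a commuting recipe with at most seven terms. By Theorem 5.3, it has at most $2^6$ distinct eigenvalues. Hence $H'$ has at most $2^{13}$ distinct eigenvalues, and is $2^{13}$-balanced. ∎

# 6 Discussion

## 6.1 Summary of Results

We have proved the following bounds on the number of terms in an exact ancilla-free gradient recipe.

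| Recipes | Sufficient for every gate | Necessary |
|---|---|---|
| Commuting | $2\sqrt d+\log_2d+10$ | more than $2\sqrt d-3$ for almost every spectrum; $1+\log_2d$ for every spectrum |
| Symmetric | $8$ | $8$ for an explicit gate |
| Unrestricted | $8$ | $6$ for the same gate |

The count of two terms per parametrised spider can therefore be beaten by a wide margin. Shifting the eigenvalue spiders by separate angles gives a quadratic saving, and non-commuting unitaries remove the dependence on the gate altogether.

## 6.2 Discussion and Future Work

We have not determined whether the unrestricted worst case is six, seven or eight. By the proof of Theorem 5.7, a shorter recipe for our example would have to span a four-dimensional space that is not closed under adjoints.

Fewer circuits need not mean shorter circuits. Theorems 3.3 and 4.5 give no bound on gate counts, and the circuits of Theorem 3.4 are polynomially deeper than the layer they differentiate. It would be useful to have an efficient constant-term recipe for generators made of non-commuting Pauli strings.

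Finally, Theorem 4.5 divides by a small number that comes from a local argument, so it gives no control of the cost. We do not know whether $O(\sqrt d)$ commuting terms are compatible with cost $O(w)$.

# Appendix A: Additional Proofs

*Proof of Lemma 5.6.* Suppose there are $e$-balanced matrices $X=H+cP$ of the stated form whose dimensions tend to infinity. Below, "bounded" and "eventually" refer to this sequence.

Let $\nu(\varepsilon)$ count the eigenvalues of $H$ above $\varepsilon$. The hypothesis gives $\nu(\varepsilon/2)\le\nu(\varepsilon)+1$. After passing to a subsequence, we are in one of two cases. In each case we assign a non-negative *offset* $o(x)$ to every eigenvalue $x$ of $X$.

- (i) $\nu(c)\to\infty$. Put $o(x)=x$.
- (ii) $\nu(c)$ is bounded. Put $o(x)=x$ if $x<c$, and $o(x)=x-c$ otherwise.

Let $\mu(\varepsilon)$ count, with multiplicity, the eigenvalues of $X$ whose offset exceeds $\varepsilon$. We claim that there is an integer $C\ge0$ such that, for each fixed $K$, eventually
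$$K-C\le\mu(\lambda_K)\le2K.\tag{A.1}$$

In case (i), we eventually have $c<\lambda_K/2$. The claim then follows from $H\le X\le H+cI$.

In case (ii), remove from $H$ its spectral part above $\varepsilon$, which is positive and has rank $\nu(\varepsilon)$. The eigenvalues of what remains of $X$ exceed those of $cP$ by between $0$ and $\varepsilon$. By Weyl's inequalities, $X$ therefore has at most $\nu(\varepsilon)$ eigenvalues in each of $(\varepsilon,c)$ and $(c+\varepsilon,\infty)$. Thus
$$\mu(\varepsilon)\le2\nu(\varepsilon).\tag{A.2}$$

For the lower bound, let $\varepsilon\le c$ and $Q=I-P$. We use the identity
$$Y:=X(X-cI)=H^2+c\,(PHP-QHQ).$$
An eigenvalue of $X$ with offset at most $\varepsilon$ gives an eigenvalue of $Y$ of modulus at most $2c\varepsilon$. Let $a$ and $b$ count the eigenvalues of $PHP$ and $QHQ$ above $4\varepsilon$.

On the range of $P$ we have $Y\ge cH$ as quadratic forms. So $Y$ has at least $a$ eigenvalues above $2c\varepsilon$. Next take the vectors in the range of $Q$ that are orthogonal to the top $\nu(c/2)$ eigenvectors of $H$. On these, $-Y=cH-H^2\ge cH/2$ as quadratic forms. So $Y$ has at least $b-\nu(c/2)$ eigenvalues below $-2c\varepsilon$.

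Since $H\le2(PHP+QHQ)$, we have $a+b\ge\nu(8\varepsilon)$. Hence
$$\mu(\varepsilon)\ge\nu(\varepsilon)-3-\nu(c/2).$$
For $\varepsilon>c$ this inequality is trivial. Together with (A.2), it proves (A.1).

By (A.1), each interval $(\lambda_{2K+C+1},\lambda_K]$ eventually contains an offset. Consequently:

> (∗) For every $L$ there is a $K$ such that $X$ eventually has at least $L$ distinct eigenvalues with offset above $\lambda_K$.

Let $\tau$ witness that $X$ is $e$-balanced. Call an eigenvalue $x$ *regular* if $\tau-x$ is an eigenvalue and, in case (ii), both have offset at most $c/4$. By (A.2), the number of distinct eigenvalues that are not regular is bounded.

For regular $x$, the sum $o(x)+o(\tau-x)$ has a value $\eta$ that does not depend on $x$. In case (i) it is $\tau$, and in case (ii) it is the residue of $\tau$ modulo $c$.

By (∗), there is a fixed $K$ such that some regular eigenvalue eventually has offset above $\lambda_K$. So $\eta>\lambda_K$. For every regular $x$, one of $x$ and $\tau-x$ then has offset above $\lambda_K/2\ge\lambda_{K+1}$. By (A.1), there are at most $4(K+1)$ distinct regular eigenvalues. Thus $X$ has a bounded number of distinct eigenvalues, which contradicts (∗). ∎
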